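\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\mH}{\mathbb H}
\newcommand{\mK}{\mathbb K}
\newcommand{\mR}{\mathbb R}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title[Effective filtering in arbitrary volume]{Effective Filtering of Observable Quantities for Multiscale Systems of Arbitrary Volume}
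\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 60G35, 60H15, 37D10, 93E11}
\thanks{{\it Keywords:} Slow-fast systems, random invariant manifolds, nonlinear filtering, large volume, observability, relative entropy.}

\begin{document}

\begin{abstract}
We consider slow-fast systems in Hilbert spaces with additive noise and contracting fast part, observed in independent white noise over a volume $V$. We ask whether the filter reduced to the random invariant manifold stays accurate when $V$ is large. First, we treat quantities that can be recovered from the noiseless sensor output over short time windows. Under moment and time regularity bounds per unit volume, their mean square error per unit volume, averaged over any unit time interval, is at most a power of the scale ratio $\e$. The bound is independent of $V$ and of time, and needs neither weak observations nor filter stability. Given local exponential moments, local conditional laws converge in the same averaged sense. The averaged filter satisfies similar bounds on bounded time intervals. Second, without observability, the reduced filter is accurate when $\e V\to0$ and can fail completely when $\e V\to\infty$. Finally, the positive results are applied to a thermoelastic plate of arbitrary size.
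\end{abstract}

\maketitle

\section{Introduction}

Let $\mH^1,\mH^2,\mH^3$ be separable Hilbert spaces. We study the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx^\e_t&=\big(Ax^\e_t+F(x^\e_t,y^\e_t)\big)dt+dW_1(t),\\
dy^\e_t&=\e^{-1}\big(By^\e_t+G(x^\e_t,y^\e_t)\big)dt+\e^{-1/2}dW_2(t)
\end{aligned}\right.
\end{equation}
on $\mH^1\times\mH^2$, together with the observation
\begin{equation}\label{obs}
dr_t=h(x^\e_t,y^\e_t)\,dt+dW_3(t),\qquad r_0=0.
\end{equation}
Here $W_1,W_2$ are two-sided Brownian motions with trace class covariances $Q_1,Q_2$, and $W_3$ is a cylindrical Brownian motion on $\mH^3$. The three noises and the initial value $z_0=(x_0,y_0)$ are mutually independent. The filter $\pi^\e_t$ is the conditional law of $x^\e_t$ given the observation up to time $t$. A reduced filter applies the Bayes formula of a simpler model to the same data.

Two reductions have been studied. Averaging leads to a filter $\bar\pi^\e_t$. In finite dimension, its convergence was studied by Park-Sowers-Namachchivaya \cite{psn}, and Imkeller-Namachchivaya-Perkowski-Yeong \cite{inpy} obtained the rate $\sqrt\e$. Beeson-Namachchivaya-Perkowski \cite{bnp1,bnp2} treated correlated noises, and Zhang-Zhou \cite{zz} treated block observations. Restriction to a random invariant manifold leads to a filter $\tilde\pi^\e_t$. It was introduced by Qiao-Zhang-Duan \cite{qzd} and carried to Hilbert spaces by Qiao \cite{q}, whose paper is our starting point.

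The constant in the estimate of \cite{q} is exponential in $T\sup\|h\|^2$, where $T$ is the time horizon. In the example of that paper a field is measured at every point of a domain, so that $\sup\|h\|^2$ is proportional to the volume $V$ of the domain. The estimate is then informative only if $VT$ is at most of order $\log(1/\e)$. But weather and climate models, which motivate the subject, are large and are run for a long time. One would like to know whether a small $\e$ gives a small error \emph{per unit volume}, whatever $V$ is. This is no longer a perturbation problem: for fixed $\e$ and $V\to\infty$, the true and reduced laws of the data may become mutually singular.

Let us recall what is known about filters in large volume. Rebeschini-van Handel \cite{rv1} obtained dimension-free errors for local particle filters when the interactions are weak; see \cite{csw} for a recent result on weakly coupled linear models. In \cite{rv2} they showed that conditioning can create a phase transition, and proved a positive stability result for translation invariant models in continuous time. El Alaoui-Montanari \cite{em} proved that correctly specified static posteriors on amenable graphs are local, for almost every level of side information. For a misspecified model, relative entropy controls the conditional mean of the sensor output itself \cite{coc,ve,we}. That identity does not give unmeasured quantities, such as velocities, or conditional laws. We know of no result of this kind for reduced filters that is uniform in the volume.

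We assume the structural conditions of \cite{q}, and that the noise and the initial value have bounded size per unit volume. We call $\phi(x^\e_t)$ \emph{observable} if it is approximated, at a polynomial rate, by linear functionals of the noiseless sensor output on $[t-\tau,t]$ as $\tau\to0$ (Definition \ref{defobs}). Our results are the following.
\begin{enumerate}
\item If $\phi(x^\e_t)$ is observable and H\"older continuous in mean square, with constants uniform in time, then for an explicit $\alpha>0$
$$
\sup_{u\ge0}\ \frac1V\int_u^{u+1}\mE\|\pi^\e_t(\phi)-\tilde\pi^\e_t(\phi)\|^2dt\le C\e^{\alpha},
$$
with $C$ independent of $V$. Under a local exponential moment bound, the local conditional \emph{laws} also converge, on average over sites and unit time intervals, uniformly in $V$ and $u$ (Theorem \ref{main}).
\item The same holds for the averaged filter on a bounded time interval, if $x^\e$ is H\"older continuous in mean square and observability also holds for the averaged system (Theorem \ref{mainav}).
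\item Without observability, the mean square error of $\tilde\pi^\e_t$ on bounded Lipschitz functions is $O(\e V)$ after the initial layer. The scale $V\sim1/\e$ is sharp. In a lattice model with nearest neighbour sensors and $\e V\to\infty$, the true filter recovers the signs of almost all slow coordinates, while both reduced filters estimate them by zero (Theorem \ref{fail}).
\end{enumerate}
The time average in (1) cannot be removed either (Subsection \ref{timeav}).

A few words on conditions and techniques are in order. We assume no filter stability, no decay of correlations, no translation invariance and no nondegeneracy of the signal noise. The signal-to-noise ratio is arbitrary. The main new step is Lemma \ref{key}. It bounds the error of a misspecified filter by the \emph{most recent update of the true filter}, plus an entropy term. These updates are small at most times, by orthogonality. Its proof adapts the Gaussian integration by parts used with Nishimori identities \cite{ni} to a setting where the signal and a posterior sample are not exchangeable. The second step passes from means to laws by shifting the data at one site. It is related to Tweedie's formula \cite{ef}. The idea that observability can replace ergodicity in filtering is due to van Handel \cite{vh}. The counterexample in (3) borrows the product sensors and the Peierls argument of \cite{rv2}; see also \cite{ammss}.

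Section \ref{pre} collects two elementary estimates, and Section \ref{fra} states the hypotheses. The reduced systems are described in Section \ref{red}, and the filters are compared in Section \ref{fil}. Section \ref{exa} contains an application and two counterexamples. Conclusions are drawn in Section \ref{con}. The entropy bound for the averaged system is proved in Section \ref{app}.

Constants $C$ may change from line to line. They depend only on the constants $\gamma_1,\gamma_2,L,C_0,a,b,m$ of the hypotheses, and never on $V$, $\e$, the time or the spaces. Constants $C_T$ may also depend on $T$.

\section{Preliminaries}\label{pre}

\subsection{Notation and terminology}
We write $\|\xi\|_2=(\mE\|\xi\|^2)^{1/2}$, and $d_1$ for the Wasserstein distance of order one on $\mR^m$. For a cylindrical process $W$ and a square integrable function $k$, set $W[k]=\int\la k_s,dW(s)\ra$. Relative entropy is denoted by $\Ent(\nu|\mu)$. We use its chain rule, its decrease under measurable maps, Pinsker's inequality and
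\begin{equation}\label{dv}
\int f\,d\nu\le\Ent(\nu|\mu)+\log\int e^f d\mu .
\end{equation}

\subsection{Size per unit volume}
Fix a number $V\ge1$. For a random variable $\xi$ on $(\Omega,\sF,\mP)$ with values in a normed space, set
$$
[\xi]_V:=\inf\big\{c>0:\ \mE\exp(\|\xi\|^2/c^2)\le e^V\big\}.
$$
This is an Orlicz norm of $\|\xi\|$. So it is monotone and satisfies Minkowski's inequality for sums and integrals. If $\|\xi\|\le c\sqrt V$, then $[\xi]_V\le c$.

\begin{lemma}\label{orl}
(i) For every probability measure $\nu$ on $\Omega$,
$$\int\|\xi\|^2d\nu\le[\xi]_V^2\big(V+\Ent(\nu|\mP)\big).$$
In particular $\|\xi\|_2\le\sqrt V[\xi]_V$.

(ii) Let $\xi=\sup_n|g_n|<\infty$, where $(g_n)$ is a centered Gaussian sequence with variances at most $\sigma^2$. Then $[\xi]_V\le V^{-1/2}\mE\xi+2\sigma$. In particular, a centered Gaussian vector with covariance $Q$ satisfies $[\xi]_V\le(\tr Q/V)^{1/2}+2\|Q\|^{1/2}$.
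\end{lemma}
\begin{proof}
For (i), take $f=\|\xi\|^2/c^2$ in \eqref{dv}. For (ii), Gaussian concentration \cite{le} gives $\xi\le\mE\xi+\sigma\eta$, where $\eta\ge0$ and $\mP(\eta>u)\le e^{-u^2/2}$. Hence $\mE e^{\eta^2/4}\le2\le e^V$.
\end{proof}

\section{Framework}\label{fra}

Let $(\Omega,\sF,\mP)$ be the canonical space of $(z_0,W_1,W_2)$. Give $\mH^1\times\mH^2$ the norm $\|x\|+\|y\|$. Our hypotheses are as follows.
\begin{itemize}
\item[$(\mathbf H_1)$] $A$ generates a strongly continuous group. For some $\gamma_1\ge0$ and all $t\ge0$, $\|e^{At}\|\le1$ and $\|e^{-At}\|\le e^{\gamma_1t}$.
\item[$(\mathbf H_2)$] $B$ generates a strongly continuous semigroup with $\|e^{Bt}\|\le e^{-\gamma_2t}$.
\item[$(\mathbf H_3)$] $F$ and $G$ are $L$-Lipschitz and vanish at the origin, and $0<L<\gamma_2$.
\item[$(\mathbf H_4)$] For $j=1,2$, $\|Q_j\|\le C_0$ and $\tr Q_j\le C_0V$. Moreover $[z_0]_V\le C_0$, the map $h$ is $C_0$-Lipschitz, and $\|h(0)\|^2\le C_0V$.
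\end{itemize}
Then \eqref{sys} has a unique mild solution $z^\e=(x^\e,y^\e)$.

\begin{remark}
$(\mathbf H_1)$--$(\mathbf H_3)$ are the conditions on the signal in \cite{q}. Hypothesis $(\mathbf H_4)$ gives $V$ its meaning. On $L^2(D)$, a Nemytskii operator has a Lipschitz constant independent of $D$. A stationary noise with a continuous integrable covariance function has $\|Q\|\le C$ and $\tr Q\le C|D|$. We do not require $h$ to be bounded.
\end{remark}

Fix $T\in[1,\infty]$, $a\ge1/2$, $b\in(0,1]$ and a separable Hilbert space $\mK$. All times considered below are finite. Fix also linear operators
$$
K_\tau:L^2([0,\tau];\mH^3)\to\mK,\qquad\|K_\tau\|\le C_0\tau^{-a},\qquad0<\tau\le1 .
$$

\begin{definition}\label{defobs}
A $\mK$-valued process $\Phi$ is \emph{observable from} an $\mH^3$-valued process $S$ \emph{down to the scale $\tau_0$} if $[\Phi_t]_V\le C_0$ for $0\le t\le T$, and
$$
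\big[\Phi_t-K_\tau S_{t-\tau+\cdot}\big]_V\le C_0\tau^b
$$
whenever $0<\tau\le1$ and $\tau_0\le\tau\le t\le T$. If $\tau_0=0$, we just say \emph{observable}.
\end{definition}

Typical observable quantities are the outputs of slow sensors and their time derivatives. Our last hypothesis concerns the quantity to be estimated.
\begin{itemize}
\item[$(\mathbf H_5)$] The map $\phi:\mH^1\to\mK$ is $C_0$-Lipschitz. The process $\Phi_t=\phi(x^\e_t)$ is observable from $S_t=h(z^\e_t)$, and
\begin{equation}\label{reg}
\|\Phi_t-\Phi_s\|_2\le C_0\sqrt V\,|t-s|^b,\qquad 0\le s,t\le T,\quad|t-s|\le1 .
\end{equation}
\end{itemize}

\begin{definition}\label{defloc}
Linear maps $P_1,\dots,P_N:\mK\to\mR^m$ are \emph{local coordinates} for $\Phi$ if $N\ge V/C_0$ and, for all $w\in\mK$, $i\le N$ and $t\le T$,
$$
\sum_{j=1}^N|P_jw|^2\le C_0\|w\|^2,\qquad\mE\exp\big(|P_i\Phi_t|/C_0\big)\le C_0 .
$$
\end{definition}

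\section{The reduced systems}\label{red}

\subsection{The system on the random invariant manifold}
Put $\mu=(\gamma_2-L)/2$ and
$$M_\e=\frac{\e L}{\mu-\e\gamma_1}+\frac{L}{\gamma_2-\mu}.$$
Fix $\e_0\in(0,1]$, depending only on $\gamma_1,\gamma_2,L$, such that $\mu/\e_0\ge\gamma_1+1$ and $M_{\e_0}<1$. From now on $0<\e\le\e_0$. Let $\theta_t$ be the shift of the noise, and set
\begin{gather*}
\eta^\e_t=\e^{-1/2}\int_{-\infty}^te^{B(t-s)/\e}dW_2(s),\\
R=\sup_{t\le0}e^{\mu t/\e}\Big\|\int_t^0e^{A(t-s)}dW_1(s)\Big\|+\sup_{t\le0}e^{\mu t/\e}\|\eta^\e_t\| .
\end{gather*}
We quote the following result, whose method goes back to \cite{ccl}.

\begin{theorem}[{\cite[Theorems 4.3 and 4.4]{q}}]\label{track}
Under $(\mathbf H_1)$--$(\mathbf H_3)$, the system \eqref{sys} has a random invariant manifold, which is the graph of a Lipschitz map $H^\e(\omega,\cdot):\mH^1\to\mH^2$. For every $z_0$ there is a solution $\tilde z^\e=(\tilde x^\e,\tilde y^\e)$ of
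$$
d\tilde x^\e_t=\big(A\tilde x^\e_t+F(\tilde x^\e_t,\tilde y^\e_t)\big)dt+dW_1(t),\qquad\tilde y^\e_t=H^\e(\theta_t\omega,\tilde x^\e_t),
$$
such that, almost surely, for all $t\ge0$,
\begin{equation}\label{tr}
\|z^\e_t-\tilde z^\e_t\|\le e^{-\mu t/\e}\,\Xi,\qquad\Xi:=\frac{(2+2M_\e)\|z_0\|+2R}{1-M_\e}.
\end{equation}
\end{theorem}

The solution $\tilde z^\e$ is constructed by a pathwise Picard iteration, so it is measurable in $(z_0,W_1,W_2)$. Its initial value depends on the future of $W_1,W_2$. This causes no difficulty below, since $W_3$ is independent of them. If $G=0$, the construction gives $\tilde y^\e=\eta^\e$.

\begin{lemma}\label{xi}
Under $(\mathbf H_1)$--$(\mathbf H_4)$, $[\Xi]_V\le C$.
\end{lemma}
\begin{proof}
It suffices to bound $[R]_V$. The process $I_u=\int_{-u}^0e^{-As}dW_1(s)$, $u\ge0$, is a Gaussian martingale. By $(\mathbf H_1)$ and $\mu/\e\ge\gamma_1+1$,
$$
R\le\sum_{n\ge0}e^{-n}\sup_{u\le n+1}\|I_u\|+\sum_{n\ge0}e^{-\mu n}\sup_{n\le u\le n+1}\|\eta^\e_{-\e u}\| .
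$$
By Doob's inequality, the $n$th supremum in the first sum has mean at most $C\sqrt{(n+1)V}$. The variances of $\la w,I_u\ra$, $\|w\|\le1$, are at most $C(n+1)$ there. The process $\eta^\e_{\e\,\cdot}$ is stationary and its law does not depend on $\e$. By the maximal inequality for contraction semigroups \cite[Theorem 6.10]{dpz}, each supremum in the second sum has mean at most $C\sqrt V$. The corresponding variances are at most $\|Q_2\|/(2\gamma_2)$. Now apply Lemma \ref{orl}(ii) to each term.
\end{proof}

\subsection{The averaged system}
For fixed $x$, the equation $dy=(By+G(x,y))dt+dW_2$ is contracting, so it has a unique invariant law $\nu_x$. Let $\bar F(x)$ and $\bar h(x)$ be the $\nu_x$-averages of $F(x,\cdot)$ and $h(x,\cdot)$. These maps are Lipschitz (see Section \ref{app}). The averaged system is
$$
d\bar x_t=\big(A\bar x_t+\bar F(\bar x_t)\big)dt+dW_1(t),\qquad\bar x_0=x_0 .
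$$

\section{Approximate filters in arbitrary volume}\label{fil}

\subsection{Nonlinear filtering problems}
Let $S,\tilde S$ be any two measurable $\mH^3$-valued processes on $\Omega$ such that $\mE\int_0^t(\|S_s\|^2+\|\tilde S_s\|^2)ds<\infty$ for all $t$. They are the sensor outputs in a true and an approximate model. Let $\mathbb Q$ be the law of $W_3$, and let $(\cR_t)$ be the filtration on its path space. Denote by $\bP$ the law of $(\omega,r)$ when $dr=S\,dt+dW_3$. On $\sF\otimes\cR_t$, its density with respect to $\mP\otimes\mathbb Q$ is
$$
\Gamma_t=\exp\Big\{\int_0^t\la S_s,dr_s\ra-\frac12\int_0^t\|S_s\|^2ds\Big\}.
$$
For a random variable $\xi$ on $\Omega$, set
$$
\rho_t(\xi)=\int\xi\,\Gamma_t\,d\mP,\qquad\Pi_t(\xi)=\rho_t(\xi)/\rho_t(1).
$$
Define $\tilde\bP,\tilde\Gamma_t,\tilde\rho_t,\tilde\Pi_t$ in the same way from $\tilde S$. From now on $\mE$ and $\|\cdot\|_2$ refer to the \emph{true} law $\bP$. Thus $\Pi_t(\xi)=\mE[\xi|\cR_t]$.

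For our system, $S_t=h(z^\e_t)$ and $\pi^\e_t(\phi)=\Pi_t(\phi(x^\e_t))$. The choice $\tilde S_t=h(\tilde z^\e_t)$ gives the reduced filter of \cite{q}, namely $\tilde\pi^\e_t(\phi)=\tilde\Pi_t(\phi(\tilde x^\e_t))$. The choice $\tilde S_t=\bar h(\bar x_t)$ gives the averaged filter $\bar\pi^\e_t(\phi)=\tilde\Pi_t(\phi(\bar x_t))$.

We need a third law on $\sF\otimes\cR_t$:
$$
d\bP'_t=\frac{\rho_t(1)}{\tilde\rho_t(1)}\,d\tilde\bP,\qquad D_t:=\Ent(\bP'_t|\tilde\bP)=\mE\log\frac{\rho_t(1)}{\tilde\rho_t(1)} .
$$
Under $\bP'_t$ the data have their true law, and $\omega$ is drawn from the approximate posterior $\tilde\Pi_t$. We write $\mE'$ and $\|\cdot\|_2'$ for its expectation and $L^2$ norm. Note that $D_t$ is also the relative entropy between the two laws of the data. The chain rule gives
\begin{equation}\label{chain}
D_t+\mE\Ent(\Pi_t|\tilde\Pi_t)=\frac12\,\mE\int_0^t\|S_s-\tilde S_s\|^2ds .
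\end{equation}
Since $\omega$ has law $\mP$ under $\tilde\bP$, Jensen's inequality and Lemma \ref{orl}(i) give
\begin{equation}\label{transfer}
\|\tilde\Pi_t(\xi)\|_2\le\|\xi\|'_2\le[\xi]_V\sqrt{V+D_t}.
\end{equation}

\begin{lemma}\label{shift}
Let $k\in L^2([0,t];\mH^3)$. Put $r^k=r+\int_0^\cdot k_sds$ and $\ell=\int_0^t\la k_s,\tilde S_s\ra ds$.

(i) Almost surely, $\tilde\Pi_t(e^\ell)<\infty$, and the measure $\tilde\Pi_t$ evaluated at the data $r^k$ equals $e^\ell\,\tilde\Pi_t/\tilde\Pi_t(e^\ell)$. The same holds without tildes. For $E\in\cR_t$,
$$\bP(r^k\in E)\le e^{\|k\|^2/2}\,\bP(r\in E)^{1/2}.$$

(ii) If $\xi$ is a real random variable on $\Omega$ and $\xi,\ell\in L^2(\bP'_t)$, then
$$
\mE\big[\tilde\Pi_t(\xi)\,W_3[k]\big]=\mE\big[\tilde\Pi_t(\xi\ell)-\tilde\Pi_t(\xi)\tilde\Pi_t(\ell)\big].
$$
\end{lemma}
\begin{proof}
The shift preserves null sets and multiplies $\tilde\Gamma_t$ by $e^\ell$. This gives the first claim. The inequality follows from the Cameron-Martin formula for $W_3$ and the Cauchy-Schwarz inequality.

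For (ii) we may assume that $\|k\|=1$ and, by truncation, that $\xi$ is bounded. Write $r=r^\perp+v\int_0^\cdot k_sds$, where $v=r[k]$. For almost every $r^\perp$, the function $v\mapsto\tilde\rho_t(1)$ is the Laplace transform of a positive measure. It is finite almost everywhere, hence everywhere. So $v\mapsto\tilde\Pi_t(\xi)$ is smooth, with derivative $\tilde\Pi_t(\xi\ell)-\tilde\Pi_t(\xi)\tilde\Pi_t(\ell)$. This derivative is $\bP$-integrable. Under $\bP$, given $(\omega,r^\perp)$, the variable $v$ is a constant plus the standard normal variable $W_3[k]$. One-dimensional Gaussian integration by parts gives (ii).
\end{proof}

\subsection{The relation between $\Pi_t$ and $\tilde\Pi_t$}
The next inequality contains no dimension and no bound on the likelihood.

\begin{lemma}\label{key}
Let $0\le s<t$, and let $K:L^2([s,t];\mH^3)\to\mK$ be bounded and linear. Put $Y=KS$ and $\tilde Y=K\tilde S$, and assume that $\|\tilde Y\|_2'<\infty$. Then
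$$
\|\Pi_t(Y)-\tilde\Pi_t(\tilde Y)\|_2^2\le\|\Pi_t(Y)-\Pi_s(Y)\|_2^2+2\|K\|\sqrt{2D_t}\,\big(\|Y\|_2+\|\tilde Y\|'_2\big).
$$
\end{lemma}
\begin{proof}
Composing $K$ with an orthogonal projection does not increase the right-hand side. So we may assume that $\mK=\mR^n$. Let $k_j=K^*e_j$ and $Z=(r[k_j])_{j\le n}$. Then $Z$ is $\cR_t$-measurable and square integrable, and $Z-Y=(W_3[k_j])_{j\le n}$ under $\bP$. Put
$$
\alpha=\Pi_t(Y),\qquad\alpha_0=\Pi_s(Y),\qquad\beta=\tilde\Pi_t(\tilde Y).
$$

Apply Lemma \ref{shift}(ii) with $k=k_j$ and $\xi=\ell=\tilde Y_j$, and sum over $j$. This gives $\mE\la\beta,Z-Y\ra=\mE'|\tilde Y|^2-\mE|\beta|^2$. Since $\mE\la\beta,Y\ra=\mE\la\beta,\alpha\ra$, we get
\begin{equation}\label{id1}
\mE'\la\tilde Y,Z-\tilde Y\ra=\mE\la\beta,Z\ra-\mE'|\tilde Y|^2=\mE\la\beta,\alpha-\beta\ra .
\end{equation}
Next, under $\bP$ the vector $Z-Y$ is centered and independent of $\cR_s$. Hence
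\begin{equation}\label{id2}
\mE'\la\alpha_0,Z-\tilde Y\ra=\mE\la\alpha_0,Z-\beta\ra=\mE\la\alpha_0,\alpha-\beta\ra .
\end{equation}
Set $\zeta=\alpha_0-\tilde Y$ and $J=\la\zeta,Z-\tilde Y\ra$. Subtracting \eqref{id1} from \eqref{id2}, we obtain
\begin{equation}\label{id3}
\begin{aligned}
\mE'J&=\|\alpha-\beta\|_2^2-\mE\la\alpha-\alpha_0,\alpha-\beta\ra\\
&\ge\tfrac12\|\alpha-\beta\|_2^2-\tfrac12\|\alpha-\alpha_0\|_2^2 .
\end{aligned}
\end{equation}

It remains to bound $\mE'J$. The vector $\zeta$ is $\sF\otimes\cR_s$-measurable. Under $\tilde\bP$, the vector $Z-\tilde Y$ is independent of this $\sigma$-algebra, and is centered Gaussian with covariance $KK^*$. So for $\lambda>0$, the $\tilde\bP$-expectation of $\exp(\lambda J-\lambda^2\|K\|^2|\zeta|^2/2)$ is at most one. By \eqref{dv},
$$
\lambda\,\mE'J\le D_t+\tfrac12\lambda^2\|K\|^2\,\mE'|\zeta|^2 .
$$
Optimizing in $\lambda$ gives $\mE'J\le\|K\|\sqrt{2D_t}\,\|\zeta\|_2'$. Finally $\|\alpha_0\|'_2=\|\alpha_0\|_2\le\|Y\|_2$, and the lemma follows from \eqref{id3}.
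\end{proof}

For $\delta\in(0,1]$ put $\tau_\delta=\delta^{1/(2a+2b)}$. We use the following condition on two models.
\begin{itemize}
\item[$(\mathbf C_\delta)$] $D_t\le C_0\delta V$ for $t\le T$. The processes $\Phi$ and $\tilde\Phi$ are observable from $S$ and $\tilde S$, respectively, down to the scale $\tau_\delta$ and with the same operators $K_\tau$. The process $\Phi$ satisfies \eqref{reg}.
\end{itemize}

\begin{proposition}\label{means}
Under $(\mathbf C_\delta)$, for $0\le u\le T-1$,
$$
\frac1V\int_u^{u+1}\|\Pi_t(\Phi_t)-\tilde\Pi_t(\tilde\Phi_t)\|_2^2\,dt\le C\delta^{\frac b{2a+2b}} .
$$
\end{proposition}
\begin{proof}
Let $\tau=\tau_\delta$, $\tau\le t\le T$ and $s=t-\tau$. Put $Y=K_\tau S_{s+\cdot}$ and $\tilde Y=K_\tau\tilde S_{s+\cdot}$. By observability and \eqref{transfer},
\begin{equation}\label{approx}
\|\Phi_t-Y\|_2+\|\tilde\Phi_t-\tilde Y\|_2'\le C\tau^b\sqrt V,\qquad\|\Phi_t\|_2+\|\tilde\Phi_t\|_2'\le C\sqrt V .
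\end{equation}
Also $\|K_\tau\|\sqrt{D_t}\le C\tau^{-a}\sqrt{\delta V}=C\tau^b\sqrt V$. Thus Lemma \ref{key} yields
$$
\|\Pi_t(\Phi_t)-\tilde\Pi_t(\tilde\Phi_t)\|_2^2\le C\|\Pi_t(\Phi_t)-\Pi_s(\Phi_t)\|_2^2+C\tau^bV .
$$
Set $q(t)=\|\Pi_t(\Phi_t)\|_2^2$, so that $0\le q\le CV$. By orthogonality and \eqref{reg},
$$
\|\Pi_t(\Phi_t)-\Pi_s(\Phi_t)\|_2^2=q(t)-\|\Pi_s(\Phi_t)\|_2^2\le q(t)-q(t-\tau)+C\tau^bV .
$$
The integral of $q(t)-q(t-\tau)$ over $[u\vee\tau,u+1]$ telescopes and is at most $C\tau V$. The second bound in \eqref{approx} holds at all times, so the times $t<\tau$ contribute at most $C\tau V$. Since $\tau\le\tau^b$, the claim follows.
\end{proof}

\begin{proposition}\label{laws}
There is a function $\varpi$, depending only on $C_0,a,b,m$, with $\varpi(\delta)\to0$ as $\delta\to0$ and with the following property. Assume $(\mathbf C_\delta)$, and let $P_1,\dots,P_N$ be local coordinates for $\Phi$. Let $\mu_t^i$ be the law of $P_i\Phi_t$ under $\Pi_t$, and $\tilde\mu^i_t$ the law of $P_i\tilde\Phi_t$ under $\tilde\Pi_t$. Then for $0\le u\le T-1$,
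$$
\frac1N\sum_{i=1}^N\int_u^{u+1}\mE\,d_1(\mu_t^i,\tilde\mu_t^i)\,dt\le\varpi(\delta).
$$
\end{proposition}
\begin{proof}
Take any sequence of spaces, volumes, models, coordinates and intervals that satisfy the assumptions with the same constants and with $\delta\to0$. It suffices to show that the left-hand side tends to zero. We omit the index of the sequence. Choose $(i,t)$ uniformly in $\{1,\dots,N\}\times[u,u+1]$, independently of everything else. In this proof, probabilities and expectations include this choice.

Put $X=P_i\Phi_t$ and $\tilde X=P_i\tilde\Phi_t$. By Definition \ref{defloc},
$$\frac1N\sum_j|P_jw|^2\le\frac{C_0^2}V\|w\|^2 .$$
So $\Pi_t(|X|^2)$ and $\tilde\Pi_t(|\tilde X|^2)$ have bounded expectations. By Proposition \ref{means},
$$
\Delta(r):=\tilde\Pi_t(\tilde X)-\Pi_t(X)\longrightarrow0\quad\text{in probability}.
$$

\emph{Step 1: shifting the data at one site.} Fix $\tau\in(0,1]$. Let $K=P_iK_\tau$, acting on the window $[t-\tau,t]$, if $t\ge\tau$. Let $K=0$ otherwise. Put $Y=KS$ and $\tilde Y=K\tilde S$. As soon as $\tau_\delta\le\tau$, observability and \eqref{transfer} give
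\begin{equation}\label{xy}
\mE\big[\Pi_t(|X-Y|^2)+\tilde\Pi_t(|\tilde X-\tilde Y|^2)\big]\le C(\tau^{2b}+\tau)\le C\tau^b .
\end{equation}
Fix $\vartheta\in\mR^m$ and let $k=K^*\vartheta$. Its norm is bounded along the sequence. By the inequality in Lemma \ref{shift}(i), replacing $r$ by $r^k$ preserves both tightness and convergence to zero in probability. By the same lemma and Jensen's inequality,
$$
\frac1{\tilde\Pi_t(e^{\vartheta\cdot\tilde Y})(r)}=\tilde\Pi_t(e^{-\vartheta\cdot\tilde Y})(r^k)\ge\exp\big\{-\vartheta\cdot\tilde\Pi_t(\tilde Y)(r^k)\big\}.
$$
Hence $\tilde\Pi_t(e^{\vartheta\cdot\tilde Y})$ is tight. So is $\Pi_t(e^{\vartheta\cdot Y})$.

For $\zeta\in\mathbb C^m$ define
$$
\Psi(\zeta)=\iint\big(\tilde X(\omega')-X(\omega)\big)\,e^{\zeta\cdot(Y(\omega)+\tilde Y(\omega'))}\,\Pi_t(d\omega)\,\tilde\Pi_t(d\omega').
$$
This is almost surely an entire function. Its supremum on a polydisc of radius $\varrho$ about the origin is tight. Indeed, by the Cauchy-Schwarz inequality and convexity, it is controlled by the second moments of $X,\tilde X$ and the exponential moments at the points $\vartheta\in\{\pm2\varrho\}^m$. For real $\vartheta$, Lemma \ref{shift}(i) gives
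$$
\Psi(\vartheta)=\Pi_t(e^{\vartheta\cdot Y})\,\tilde\Pi_t(e^{\vartheta\cdot\tilde Y})\,\Delta(r^k)\longrightarrow0\quad\text{in probability}.
$$

\emph{Step 2: imaginary arguments.} Fix a point $\zeta$ of such an open polydisc, and numbers $M,\eta>0$. By Montel's theorem and the identity theorem, there are $\eta'>0$ and finitely many real points with the following property. Every holomorphic function bounded by $M$ on the polydisc, and by $\eta'$ at these points, is bounded by $\eta$ at $\zeta$. So Step 1 shows that $\Psi(\mathrm i\vartheta)\to0$ in probability for each $\vartheta\in\mR^m$.

For laws $\mu,\tilde\mu$ on $\mR^m$ with finite first moments, set
$$
w_\vartheta(\mu,\tilde\mu)=\iint(v'-v)\,e^{\mathrm i\vartheta\cdot(v+v')}\mu(dv)\,\tilde\mu(dv').
$$
By \eqref{xy} and the Cauchy-Schwarz inequality,
$$\mE|w_\vartheta(\mu^i_t,\tilde\mu^i_t)-\Psi(\mathrm i\vartheta)|\le C|\vartheta|\tau^{b/2}.$$
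Since $\tau$ was arbitrary, $w_\vartheta(\mu^i_t,\tilde\mu^i_t)\to0$ in probability.

\emph{Step 3: the limit.} Laws whose second moments are bounded by a given constant form a $d_1$-compact set. So the random pairs $(\mu^i_t,\tilde\mu^i_t)$ are tight for $d_1$. Let $(\mu,\tilde\mu)$ be a subsequential limit in law. The map $w_\vartheta$ is $d_1$-continuous. Hence, almost surely, $w_\vartheta(\mu,\tilde\mu)=0$ for all rational $\vartheta$, and then for all $\vartheta$.

For the characteristic functions $f,\tilde f$ of $\mu,\tilde\mu$, this says that $f\nabla\tilde f=\tilde f\nabla f$. So $\tilde f/f$ is constant near the origin, and $f=\tilde f$ there. By Definition \ref{defloc} and lower semicontinuity, $\int e^{|v|/C_0}\mu(dv)<\infty$ almost surely. Thus $\tilde\mu$ has the same moments as $\mu$, and these moments determine the law. Therefore $\mu=\tilde\mu$. It follows that $d_1(\mu^i_t,\tilde\mu^i_t)\to0$ in probability. This distance is bounded in $L^2$, so it also tends to zero in $L^1$.
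\end{proof}

\subsection{The approximation theorems}
Given local coordinates, let $\pi_t^{\e,i},\tilde\pi_t^{\e,i},\bar\pi_t^{\e,i}$ be the images of the three filters under $P_i\circ\phi$. We can now prove the main result.

\begin{theorem}[The filter on the invariant manifold]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $0<\e\le\e_0$.

(i) If $\psi:\mH^1\to[-1,1]$ is $1$-Lipschitz, then for all $t\ge0$
$$
\mE|\pi^\e_t(\psi)-\tilde\pi^\e_t(\psi)|^2\le CV\big(\e+e^{-2\mu t/\e}\big).
$$

(ii) If $(\mathbf H_5)$ also holds, where $T=\infty$ is allowed, then for $0\le u\le T-1$
$$
\frac1V\int_u^{u+1}\mE\|\pi^\e_t(\phi)-\tilde\pi^\e_t(\phi)\|^2\,dt\le C\e^{\frac b{2a+2b}} .
$$

(iii) If moreover $P_1,\dots,P_N$ are local coordinates for $\phi(x^\e_t)$, then
$$
\frac1N\sum_{i=1}^N\int_u^{u+1}\mE\,d_1(\pi_t^{\e,i},\tilde\pi_t^{\e,i})\,dt\le\varpi(\e),\qquad\lim_{\e\to0}\varpi(\e)=0 .
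$$
Neither $C$ nor $\varpi$ depends on $V$, $T$ or $u$.
\end{theorem}
\begin{proof}
Let $S_t=h(z^\e_t)$ and $\tilde S_t=h(\tilde z^\e_t)$. By \eqref{tr},
\begin{equation}\label{energy}
\int_0^\infty\|S_t-\tilde S_t\|^2dt\le C\e\,\Xi^2 .
\end{equation}
Lemma \ref{xi} gives $\mE\Xi^2\le CV$. So, by \eqref{chain}, both $D_t$ and $\mE\Ent(\Pi_t|\tilde\Pi_t)$ are at most $C\e V$ for all $t$. For (i), write
$$
\pi^\e_t(\psi)-\tilde\pi^\e_t(\psi)=\Pi_t\big(\psi(x^\e_t)-\psi(\tilde x^\e_t)\big)+(\Pi_t-\tilde\Pi_t)\big(\psi(\tilde x^\e_t)\big).
$$
Then use \eqref{tr} for the first term and Pinsker's inequality for the second.

For (ii) and (iii), let $\Phi_t=\phi(x^\e_t)$ and $\tilde\Phi_t=\phi(\tilde x^\e_t)$. By \eqref{tr} and Lemma \ref{xi}, $[\tilde\Phi_t]_V\le C$. For $\tau\le t\le T$, $(\mathbf H_5)$, \eqref{tr} and \eqref{energy} give
$$
\big[\tilde\Phi_t-K_\tau\tilde S_{t-\tau+\cdot}\big]_V\le C_0\tau^b+C\big(e^{-\mu\tau/\e}+\tau^{-a}\sqrt\e\big).
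$$
Since $a\ge1/2$, we have $e^{-\mu\tau/\e}\le C\sqrt{\e/\tau}\le C\tau^{-a}\sqrt\e$. Also $\tau^{-a}\sqrt\e\le\tau^b$ when $\tau\ge\tau_\e$. So $(\mathbf C_\e)$ holds with a larger constant, and Propositions \ref{means} and \ref{laws} apply.
\end{proof}

For the averaged model, \eqref{chain} is of no use, since $h(z^\e_t)-\bar h(\bar x_t)$ need not be small. Its place is taken by the following lemma, which is proved in Section \ref{app}.

\begin{lemma}\label{entav}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $T<\infty$, and assume that $x^\e$ satisfies \eqref{reg} in $\mH^1$. For $S_t=h(z^\e_t)$ and $\tilde S_t=\bar h(\bar x_t)$, we have $D_t\le C_TV\e^{b/2}$ for $t\le T$.
\end{lemma}

\begin{theorem}[The averaged filter]\label{mainav}
Assume $(\mathbf H_5)$ and the hypotheses of Lemma \ref{entav}. Assume also that $\phi(\bar x_t)$ is observable from $\bar h(\bar x_t)$, with the same operators $K_\tau$. Then
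$$
\frac1V\int_0^T\mE\|\pi^\e_t(\phi)-\bar\pi^\e_t(\phi)\|^2dt\le C_T\,\e^{\frac{b^2}{4a+4b}} .
$$
If $P_1,\dots,P_N$ are local coordinates for $\phi(x^\e_t)$, then, uniformly in $V$,
$$\frac1N\sum_{i=1}^N\int_0^T\mE\,d_1(\pi^{\e,i}_t,\bar\pi^{\e,i}_t)\,dt\longrightarrow0\qquad(\e\to0).$$
\end{theorem}
\begin{proof}
By Lemma \ref{entav}, $(\mathbf C_\delta)$ holds with $\delta=\e^{b/2}$ and a constant depending on $T$. Cover $[0,T]$ by unit subintervals and apply Propositions \ref{means} and \ref{laws}.
\end{proof}

\section{Examples}\label{exa}

\subsection{A thermoelastic plate}
Let $D=(0,n)^2\times(0,1)$, where $n\in\mathbb N$, and let $V=n^2$. We take the equations of \cite[Section 6]{q}, with Dirichlet boundary conditions:
\begin{align*}
\partial_t^2v+\gamma\,\partial_tv-\Delta v&=f(v,\partial_tv,y)+\dot{\mathcal W}_1,\\
\partial_ty&=\e^{-1}\big(\kappa\Delta y+g(v,\partial_tv,y)\big)+\e^{-1/2}\dot{\mathcal W}_2 .
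\end{align*}
Here $v$ is the displacement, $y$ is the temperature and $\gamma>0$. We assume the following, with constants independent of $n$.
\begin{itemize}
\item The functions $f,g:\mR^3\to\mR$ vanish at the origin and are $L$-Lipschitz with $L<\kappa$. The function $f$ is bounded.
\item The covariances of $\mathcal W_1,\mathcal W_2$ on $L^2(D)$ satisfy the bounds in $(\mathbf H_4)$.
\item At time zero, $v,\nabla v,\partial_tv,y$ are pointwise bounded by a constant. Their law is otherwise arbitrary.
\item The sensor is $h=(\lambda v,h_2(v,y))\in L^2(D)^2$, with any $\lambda\ne0$ and any Lipschitz function $h_2:\mR^2\to\mR$.
\end{itemize}
Put $p=\partial_tv$, $x=(v,p)$, $\mH^1=H_0^1(D)\times L^2(D)$ and $\mH^2=L^2(D)$. The first Dirichlet eigenvalue of $D$ exceeds $1$. So $(\mathbf H_1)$--$(\mathbf H_4)$ hold with $\gamma_1=\gamma$ and $\gamma_2=\kappa$, and $\|e^{At}\|\le Ce^{-ct}$ for $t\ge0$, uniformly in $n$.

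Let $\phi$ be the embedding of $\mH^1$ into $\mK=L^2(D)\times H^{-1}(D)$. We check $(\mathbf H_5)$ with $T=\infty$. Since $\|F\|\le C\sqrt V$, the mild formula and Lemma \ref{orl}(ii) give $\sup_t[x^\e_t]_V\le C$. The integrated equations then give
$$[\phi(x^\e_t)-\phi(x^\e_s)]_V\le C|t-s|^{1/2},\qquad|t-s|\le1 .$$
For $S=(S',S'')$ set
$$
K_\tau S=\frac1\lambda\Big(\frac1\tau\int_0^\tau S'_s\,ds,\ \frac{12}{\tau^3}\int_0^\tau\big(s-\tfrac\tau2\big)S'_s\,ds\Big).
$$
Then $\|K_\tau\|\le C\tau^{-3/2}$. When $S'=\lambda v$, the first component is the mean of $v$ over the window. By integration by parts, the second is the mean of $p$ for the probability density $6s(\tau-s)/\tau^3$. So $(\mathbf H_5)$ holds with $a=3/2$ and $b=1/2$. Theorem \ref{main} now gives, for the whole slow state,
$$
\sup_{n\ge1}\ \sup_{u\ge0}\ \frac1{|D|}\int_u^{u+1}\mE\big\|\pi^\e_t(v,p)-\tilde\pi^\e_t(v,p)\big\|_{L^2\times H^{-1}}^2dt\le C\e^{1/8}.
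$$

Next, fix finitely many smooth functions with compact support in $(0,1)^3$. Let $P_i(v,p)$ be the pairings of $v$ and $p$ with their translates to the $i$th unit cube of $D$. The first inequality in Definition \ref{defloc} is Bessel's inequality in $L^2$ and $H^1_0$. For the second, let $w=(w_1,w_2)\in\mH^1$, with $w_1,\nabla w_1,w_2$ bounded by a constant. By finite speed of propagation, $P_ie^{At}w$ is unchanged if $w$ is cut off at distance $t+1$ from the cube. Hence $|P_ie^{At}w|\le C(1+t)e^{-ct}$. By the mild formula, $P_ix^\e_t$ is then the sum of a uniformly bounded vector and a Gaussian vector with uniformly bounded covariance. So the $P_i$ are local coordinates, and Theorem \ref{main}(iii) applies to the joint local laws of displacement and velocity.

Finally, suppose that $f$ and $g$ do not depend on $\partial_tv$. Then we may take $\mH^1=L^2(D)\times H^{-1}(D)$, and in this space $x^\e$ satisfies \eqref{reg}. The averaged force is still pointwise bounded, so the estimates above also hold for $\bar x$. Thus Theorem \ref{mainav} applies, with the rate $\e^{1/32}$.

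\subsection{Failure without observability}
Let $\Lambda=\{1,\dots,n\}^2$ be the square grid, and let $V=n^2$. Take $\mH^1=\mH^2=\mR^\Lambda$ and
$$
A=0,\quad B=-I,\quad F=G=0,\quad Q_1=\sigma^2I,\quad Q_2=I,\quad x_0=y_0=\xi,
$$
where the $\xi_i$, $i\in\Lambda$, are independent uniform signs. Let $\psi_i(x)$ be the projection of $2x_i$ onto $[-1,1]$. We place one sensor on each edge $ij$ and one on each site $i$:
$$
h_{ij}(x,y)=\lambda\,\psi_i(x)\psi_j(x),\qquad h_i(x,y)=\sin y_i .
$$
Then $(\mathbf H_1)$--$(\mathbf H_4)$ hold with constants independent of $n$. The map $\phi=(\psi_i)_{i\in\Lambda}$ is Lipschitz, is bounded by $\sqrt V$ and satisfies \eqref{reg} with $b=1/2$. So the only part of $(\mathbf H_5)$ that is missing is the approximation by $K_\tau$.

\begin{theorem}\label{fail}
For every $\eta>0$ there are $\sigma,\lambda>0$ such that, for all $n$, all $\e\le\e_0$ and all $t\in[1,2]$,
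$$
1-\eta-\frac C{\e V}\ \le\ \frac1V\sum_{i\in\Lambda}\mE|\pi^\e_t(\psi_i)-\tilde\pi^\e_t(\psi_i)|^2\ \le\ C\e V .
$$
The lower bound also holds with $\bar\pi^\e_t$ in place of $\tilde\pi^\e_t$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{main}(i).

The difference $\tilde x^\e-x^\e$ is constant in time, so it vanishes by \eqref{tr}. Also $\tilde y^\e=\eta^\e$ and $\bar x=x^\e$. Both reduced likelihoods are therefore invariant under $(\xi,W_1)\mapsto(-\xi,-W_1)$, and
$$\tilde\pi^\e_t(\psi_i)=\bar\pi^\e_t(\psi_i)=0 .$$
It remains to bound $\mE\,\pi^\e_t(\psi_i)^2$ from below. We do this by estimating $\xi$ from the data up to time $1$.

\emph{Step 1: recovery up to a global sign.} Call a site $i$ good if $|x^\e_i(t)-\xi_i|\le1/2$ for all $t\le2$. Call an edge $ij$ good if both its ends are good and $|W_{3,ij}(1)|<\lambda$. On a good edge, $J_{ij}:=\sgn r_{ij}(1)$ equals $\xi_i\xi_j$. Given $q\in(0,1)$, choose $\sigma$ small and $\lambda$ large, so that each site and each edge is bad with probability at most $q$. Edges without common ends are bad independently, and any $l$ edges include at least $l/4$ such edges. So $l$ given edges are all bad with probability at most $q^{l/4}$.

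Let $\hat s\in\{\pm1\}^\Lambda$ minimize the number of violated edges, that is, edges with $\hat s_i\hat s_j\ne J_{ij}$. Ties are broken by a fixed rule. Put $\chi_i=\hat s_i\xi_i$. A \emph{bond} is a minimal nonempty edge cut of the grid. By planar duality there are at most $CV3^l$ bonds with $l$ edges. By the isoperimetric inequality in a square, the smaller side of such a bond has at most $Cl^2$ sites.

Call a bond a \emph{contour} if $\chi$ changes sign across each of its edges. Flipping $\hat s$ on one side of a bond cannot decrease the number of violated edges. So at least half of the edges of a bond are not violated. On a contour, these edges have $J_{ij}=-\xi_i\xi_j$ and are therefore bad. Hence a given bond with $l$ edges is a contour with probability at most $2^lq^{l/8}$.

The edges across which $\chi$ changes sign form a cut, and so a disjoint union of contours. Any two sites with different values of $\chi$ are separated by one of these contours. Thus $\chi$ is constant outside the union of the smaller sides of all contours. Let $\chi_*$ be a majority value of $\chi$, and let $N_-$ be the number of sites with $\chi_i\ne\chi_*$. We conclude that
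$$
\frac{\mE N_-}V\le q':=C\sum_{l\ge1}l^2\,6^lq^{l/8},
$$
and $q'\to0$ as $q\to0$.

\emph{Step 2: the initial layer reveals the sign.} Condition on $\xi$, on $W_1$ and on the edge noises. Then $\hat s$ is fixed. The variables $r_i(\e)$ are independent, with variances at most $2\e$ and means $c_0\e\xi_i$, where
$$c_0=\int_0^1\sin(e^{-s})\,e^{-(1-e^{-2s})/4}\,ds>0 .$$
So $Z=\sum_i\hat s_i\,r_i(\e)$ has conditional mean $c_0\e\chi_*(V-2N_-)$ and conditional variance at most $2\e V$. Use Chebyshev's inequality on $\{N_-\le V/4\}$, and Markov's inequality for the probability of the complement. This gives
$$\bP(\sgn Z\ne\chi_*)\le4q'+\frac8{c_0^2\e V}.$$

The estimator $\hat\xi_i=\hat s_i\sgn Z$ is $\cR_1$-measurable. It equals $\psi_i(x^\e_t)$ whenever $i$ is good and $\chi_i=\chi_*=\sgn Z$. The filter minimizes the mean square error, so
\begin{align*}
\frac1V\sum_i\mE\,\pi^\e_t(\psi_i)^2&\ge\frac1V\sum_i\Big(\mE\,\psi_i(x^\e_t)^2-\mE|\psi_i(x^\e_t)-\hat\xi_i|^2\Big)\\
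&\ge1-q-4\Big(q+5q'+\frac8{c_0^2\e V}\Big).
\end{align*}
Now take $q$ small enough.
\end{proof}

\subsection{Failure at exceptional times}\label{timeav}
The classical threshold for orthogonal signalling shows that Theorem \ref{main}(ii) has no version that is pointwise in time. Let $M=\lceil e^{V/2}\rceil$ and $\mH^1=\mH^2=\mR^M$. Take $A=0$, $B=-I$, $F=G=0$, $Q_1=Q_2=0$ and $h(x,y)=(x,y)$. Let $x_0=y_0=\sqrt V e_J$, where the index $J$ is uniform. Then $(\mathbf H_1)$--$(\mathbf H_5)$ hold for $\phi(x)=x$, with $K_\tau$ the time average of the first sensor. Moreover $\tilde z^\e=(x_0,0)$.

Each of the two filters gives the index $j$ a weight proportional to $\exp(\mathcal E\,1_{\{j=J\}}+\sqrt{\mathcal E}\,g_j)$, where the $g_j$ are independent standard normal variables. For $\tilde\pi^\e_t$ we have $\mathcal E=Vt$. For $\pi^\e_t$ we have $\mathcal E=V\big(t+\frac\e2(1-e^{-2t/\e})\big)$.

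Fix $\e$, take $t=1-\e/4$ and let $V\to\infty$. Then $\max_jg_j/\sqrt V\to1$ in probability. For the true filter $\mathcal E/V>1$. So the largest weight is at $J$ with probability tending to one, and $\|\pi^\e_t(\phi)-x_0\|_2^2=o(V)$. For the reduced filter $\mathcal E/V<1$, so the weight of $J$ tends to zero in probability. This filter is the exact posterior given the first sensor. Hence $\|\tilde\pi^\e_t(\phi)\|_2^2=\mE\la\tilde\pi^\e_t(\phi),x_0\ra=o(V)$. Therefore, for every $\e\le\e_0$,
$$V^{-1}\,\mE\|\pi^\e_t(\phi)-\tilde\pi^\e_t(\phi)\|^2\longrightarrow1 .$$

\section{Conclusions}\label{con}

Reduction to the random invariant manifold costs a relative entropy of order at most $\e$ per unit volume. When $\e V$ is small, this loss is harmless for every bounded Lipschitz quantity. When $\e V$ is large, it can change local estimates by an amount of order one. Observable quantities are protected in every volume: their conditional means, and under a moment bound their local conditional laws, are accurate at most times.

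We do not claim that the exponents in Theorems \ref{main}(ii) and \ref{mainav} are optimal, and our proof for conditional laws gives no rate. For the averaged filter we obtain uniformity in the volume only on bounded time intervals. Multiplicative noise, and sensor noise correlated with the signal, are not treated.

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma \ref{entav}]
\emph{Step 1: a priori bounds.} Put $c=\gamma_2-L$. Let $y,y'$ solve the fast equation with the same noise and with slow inputs $x,x'$. By Gronwall's inequality,
\begin{equation}\label{contr}
\|y_t-y'_t\|\le e^{-c(t-s)/\e}\|y_s-y'_s\|+\frac L\e\int_s^te^{-c(t-u)/\e}\|x_u-x'_u\|\,du .
\end{equation}
Hence the Wasserstein distance between $\nu_x$ and $\nu_{x'}$ is at most $(L/c)\|x-x'\|$, and $\bar F,\bar h$ are $C$-Lipschitz. Compare the fast solution with its stochastic convolution in the same way. This gives $\int\|y\|^2\nu_x(dy)\le C(V+\|x\|^2)$. Together with Gronwall's inequality for the slow equation, it also gives $\|z^\e_t\|_2\le C_T\sqrt V$ for $t\le T$.

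\emph{Step 2: freezing the slow variable.} We use Khasminskii's method. Set $\tau=\sqrt\e$. Let $\sG_s$ be generated by $z_0$, by the whole path of $W_1$, and by $W_2,W_3$ on $[0,s]$. Let $\tau\le t\le T$ and $s=t-\tau$. Let $\hat y$ solve the fast equation on $[s,t]$, starting from $y^\e_s$, with the slow input frozen at $x^\e_s$. For $g\in\{F,h\}$ put $U_g=g(x^\e_s,\hat y_t)$. By \eqref{contr}, \eqref{reg} and $e^{-c\tau/\e}\le C\tau$,
\begin{equation}\label{frozen}
\|g(z^\e_t)-U_g\|_2+\big\|\mE[U_g|\sG_s]-\bar g(x^\e_t)\big\|_2\le C_T\sqrt V\,\tau^b .
\end{equation}
The process $\zeta_t=F(z^\e_t)-\bar F(x^\e_t)$ is $(\sG_t)$-adapted. It satisfies $\|\zeta_t\|_2\le C_T\sqrt V$ and $\|\mE[\zeta_t|\sG_{t-\tau}]\|_2\le C_T\sqrt V\tau^b$. Expand the square below, and treat separately the pairs of times at distance less than $\tau$ and at least $\tau$. This gives
$$
\mE\Big\|\int_0^te^{A(t-u)}\zeta_u\,du\Big\|^2\le C_TV(\tau+\tau^b).
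$$
By Gronwall's inequality,
\begin{equation}\label{strong}
\sup_{t\le T}\|x^\e_t-\bar x_t\|_2^2\le C_TV\tau^b .
\end{equation}

\emph{Step 3: recent data say little about the fast noise.} Condition on $\sG_s$. Then $U_h$ is a function of the increments $w$ of $W_2$ on $[s,t]$. Adding $\int Q_2^{1/2}k_u\,du$ to $w$ changes $\hat y_t$ by at most
$$\e^{-1/2}\int_s^te^{-c(t-u)/\e}\|Q_2^{1/2}k_u\|\,du\le C\|k\|_{L^2}.$$
So Gaussian concentration \cite{le} gives, for every $v\in\mH^3$,
$$
\mE\big[\exp\la v,U_h-\mE[U_h|\sG_s]\ra\,\big|\,\sG_s\big]\le e^{C\|v\|^2}.
$$
Apply \eqref{dv} to the conditional laws of $w$ given $\sG_s\vee\cR_t$ and given $\sG_s$. Optimize in $v$ and take expectations. We obtain
$$
\big\|\mE[U_h|\sG_s\vee\cR_t]-\mE[U_h|\sG_s]\big\|_2^2\le C\,\mathcal I,
$$
where $\mathcal I$ is the mutual information, given $\sG_s$, between $w$ and the increments of $r$ on $[s,t]$. Given $\sG_s$ and $w$, the law of these increments has entropy $\frac12\int_s^t\|S_u\|^2du$ relative to the Wiener measure. The mutual information is at most the mean of this entropy. Hence $\mathcal I\le C_TV\tau$. Together with \eqref{frozen} and \eqref{strong}, this yields
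\begin{equation}\label{drift}
\big\|\mE[S_t|\sG_s\vee\cR_t]-\tilde S_t\big\|_2^2\le C_TV\tau^b .
\end{equation}

\emph{Step 4: the entropy.} The process $\tilde S$ is $\sG_0$-measurable. By the innovations theorem for the filtration $\sG_0\vee\cR_t$, the process $r-\int_0^\cdot\tilde S_u\,du$ is a cylindrical Brownian motion plus the integral of the adapted drift
$$\beta_t=\mE[S_t|\sG_0\vee\cR_t]-\tilde S_t .$$
The law of a Brownian motion with an adapted drift has entropy at most half the mean energy of the drift \cite[Proposition 1]{lh}. This bound passes to the cylindrical case by taking more and more coordinates. Apply it conditionally on $\sG_0$, and then forget $\sG_0$, which can only decrease the entropy. We get
$$D_t\le D_T\le\frac12\int_0^T\|\beta_u\|_2^2\,du .$$
For $u\ge\tau$, Jensen's inequality and \eqref{drift} give $\|\beta_u\|_2^2\le C_TV\tau^b$. For $u<\tau$ we have $\|\beta_u\|_2^2\le C_TV$. Thus $D_t\le C_TV\tau^b=C_TV\e^{b/2}$.
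\end{proof}

\begin{thebibliography}{99}

\bibitem{ammss} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and N. Srivastava, Group synchronization on grids, {\it Math. Stat. Learn.}, 1(2018), 227-256.

\bibitem{bnp1} R. Beeson, N. S. Namachchivaya and N. Perkowski, Approximation of the filter equation for multiple timescale, correlated, nonlinear systems, arXiv:2010.16401.

\bibitem{bnp2} R. Beeson, N. S. Namachchivaya and N. Perkowski, Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise, arXiv:2011.12801.

\bibitem{ccl} T. Caraballo, I. Chueshov and J. A. Langa, Existence of invariant manifolds for coupled parabolic and hyperbolic stochastic partial differential equations, {\it Nonlinearity}, 18(2005), 747-767.

\bibitem{csw} X. Cheng, D. Sanz-Alonso and N. Waniorek, Time-uniform accuracy of ensemble Kalman filters with localization, arXiv:2609.23927.

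\bibitem{coc} J. M. C. Clark, D. L. Ocone and C. Coumarbatch, Relative entropy and error bounds for filtering of Markov processes, {\it Math. Control Signals Systems}, 12(1999), 346-360.

\bibitem{dpz} G. Da Prato and J. Zabczyk, {\it Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{ef} B. Efron, Tweedie's formula and selection bias, {\it J. Amer. Statist. Assoc.}, 106(2011), 1602-1614.

\bibitem{em} A. El Alaoui and A. Montanari, On the computational tractability of statistical estimation on amenable graphs, arXiv:1904.03313.

\bibitem{inpy} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, {\it Ann. Appl. Probab.}, 23(2013), 2290-2326.

\bibitem{le} M. Ledoux, {\it The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.

\bibitem{lh} J. Lehec, Representation formula for the entropy and functional inequalities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(2013), 885-899.

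\bibitem{ni} H. Nishimori, {\it Statistical Physics of Spin Glasses and Information Processing}, Oxford University Press, 2001.

\bibitem{psn} J. H. Park, R. B. Sowers and N. S. Namachchivaya, Dimensional reduction in nonlinear filtering, {\it Nonlinearity}, 23(2010), 305-324.

\bibitem{q} H. Qiao, Effective filtering for multiscale stochastic dynamical systems in Hilbert spaces, {\it J. Math. Anal. Appl.}, 487(2020), 123979. Numbering as in the arXiv version.

\bibitem{qzd} H. Qiao, Y. Zhang and J. Duan, Effective filtering on a random slow manifold, {\it Nonlinearity}, 31(2018), 4649-4666.

\bibitem{rv1} P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, {\it Ann. Appl. Probab.}, 25(2015), 2809-2866.

\bibitem{rv2} P. Rebeschini and R. van Handel, Phase transitions in nonlinear filtering, {\it Electron. J. Probab.}, 20(2015); arXiv:1401.6450.

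\bibitem{vh} R. van Handel, Observability and nonlinear filtering, {\it Probab. Theory Related Fields}, 145(2009), 35-74.

\bibitem{ve} S. Verd\'u, Mismatched estimation and relative entropy, {\it IEEE Trans. Inform. Theory}, 56(2010), 3712-3720.

\bibitem{we} T. Weissman, The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels, {\it IEEE Trans. Inform. Theory}, 56(2010), 4256-4273.

\bibitem{zz} Q. Zhang and Y. Zhou, Dimension reduction in nonlinear filtering of multiscale stochastic volatility from block realized measures, arXiv:2611.36265.

\end{thebibliography}
\end{document}
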